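# Estimating Kernel Target Alignment Under Interval Uncertainty: Exact Computational Complexity and the Best Feasible Accuracy

Claude

*Autonomous unpublished manuscript*

**Summary.** Kernel target alignment (KTA) measures how well the kernel of a Support Vector Machine fits labeled data. When the data are known only within intervals, KTA has a range of possible values. Nguyen, Ho, and Kreinovich proved that computing this range is NP-hard, by using a feature map designed for each instance. In this paper, we prove stronger results for standard kernels. Already for the linear kernel and arbitrarily narrow intervals, checking whether KTA can fall below (or rise above) its nominal value is complete for the existential theory of the reals. We also find, for every polynomial kernel, the best accuracy with which the range can be feasibly estimated. For data with relative error $\delta$, linearization has error $O(\delta^2)$, whatever the number of objects and the dimension, and improving this bound by more than a constant factor is NP-hard.

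## 1 Formulation of the Problem

*Classification and kernels.* We are given $n$ objects $x^{(1)},\ldots,x^{(n)}\in\mathbb R^d$, which form the rows of a matrix $X$, and their labels $y_i\in\{-1,1\}$. A Support Vector Machine maps each object to a feature vector $\phi(x^{(i)})$ and works with the kernel matrix $K$ of the values $k_{ij}=\langle\phi(x^{(i)}),\phi(x^{(j)})\rangle$. The standard choices are the *polynomial kernels*
$$k_{ij}=\big(c+\langle x^{(i)},x^{(j)}\rangle\big)^p,$$
with a fixed integer $p\ge1$ and a fixed rational $c\ge0$, and the *Gaussian kernel* $k_{ij}=\exp(-\|x^{(i)}-x^{(j)}\|^2)$. The case $p=1$, $c=0$ is the *linear kernel*.

*Measures of fit.* KTA [5] is the cosine of the angle between the matrices $K$ and $yy^T$:
$$A=\frac{S}{n\sqrt F},\qquad S\stackrel{\rm def}{=}\sum_{i,j}k_{ij}y_iy_j\ge0,\qquad F\stackrel{\rm def}{=}\sum_{i,j}k_{ij}^2 .$$
The class separability measure (CSM) [15] is $C=s_b/(s_b+s_w)$. Here $s_w$ is the sum of squared distances from the feature vectors to their class means $\phi^\pm$, and $s_b=(n^+n^-/n)\|\phi^+-\phi^-\|^2$, where $n^\pm$ are the class sizes.

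*Interval uncertainty.* Instead of $X$, we know a rational matrix $\widetilde X$ of nominal values and a rational matrix $\Delta$ of error bounds, so that $|X-\widetilde X|\le\Delta$ entrywise. We only consider boxes on which the measure of fit is defined. We denote the nominal value of KTA by $\widetilde A$ and its range over the box by $[\underline A,\overline A]$, and similarly for CSM.

*What is known.* Nguyen, Ho, and Kreinovich [11] proposed linearization for small errors, and proved that in general, computing the ranges of KTA and CSM is NP-hard. As for the variance [6], the reduction is from the partition problem, so it gives only weak NP-hardness. It concerns the exact value of the lower endpoint, and it uses wide intervals and a piecewise linear map $\phi$ that depends on the instance. We are not aware of a later strengthening.

For general range estimation on intervals of width $\varepsilon$, Kreinovich [9] showed that accuracy $\mathrm{const}\cdot\varepsilon^2$ is NP-hard to attain. In that result the function is part of the input, so it does not apply to a specific characteristic such as KTA.

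*The class $\exists\mathbb R$.* This class consists of the problems that reduce, in polynomial time, to the solvability of a system of polynomial equations and inequalities in real unknowns. It contains NP and is widely believed to be larger. The following problem, called ETR-INV, is $\exists\mathbb R$-complete [1, Theorem 7]:

- given equations of the forms $x_i=1$, $x_i+x_j=x_k$, and $x_ix_j=1$,
- check whether they have a solution with all $x_i\in[1/2,2]$.

*What we prove.* Our two main results are the following.

- For the linear kernel, comparing either endpoint with $\widetilde A$ is $\exists\mathbb R$-complete (Theorem 1).
- For every polynomial kernel, estimating the range with accuracy $\mathrm{const}\cdot\delta^2$ is strongly NP-hard (Theorem 2). Up to the constant, this matches the accuracy of linearization (Proposition 1).

Theorems 3 and 4 show that for nonlinear kernels, even very crude multiplicative estimates are hard.

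*Notations.* We write $\mathbf 1$ and $J$ for the vector and the matrix of ones, and $\|\cdot\|_F$ for the Frobenius norm. For the linear kernel, replacing $(x^{(i)},y_i)$ by $(-x^{(i)},-y_i)$ changes neither $S$ nor $F$. So, for this kernel, we may construct instances with all $y_i=1$ and afterwards give them any labels we want. When all $y_i=1$,
$$S=\|X^T\mathbf 1\|^2,\qquad F=\|X^TX\|_F^2,\tag{1}$$
and both quantities are additive over the blocks of a block-diagonal matrix $X$.

## 2 Case of Small Errors: Linearization Has a Guaranteed Quadratic Accuracy

*How to describe the size of the errors.* Let $\Delta^{(i)}$ be the rows of $\Delta$. For a polynomial kernel of degree $p$, we say that the data have *relative error at most $\delta$* if
$$\sum_{i,j}\langle\Delta^{(i)},\Delta^{(j)}\rangle^{2p}\le\delta^{4p}F(\widetilde X).\tag{2}$$
For the linear kernel, this means that the Schatten 4-norm of $\Delta$ is at most $\delta$ times that of $\widetilde X$. Condition (2) holds, e.g., when the data are nonnegative and $\Delta\le\delta\widetilde X$.

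*Linearized estimate.* The estimate from [11] is the feasibly computable interval $[\widetilde A-L,\widetilde A+L]$, where
$$L=\sum_{i,k}\left|\frac{\partial A}{\partial x_k^{(i)}}(\widetilde X)\right|\Delta_k^{(i)}.$$

**Proposition 1.** *If the relative error is at most $\delta\le1/4$, then $\widetilde A-L$ and $\widetilde A+L$ differ from $\underline A$ and $\overline A$, respectively, by at most $19p^2\delta^2$.*

**Proof.** By appending an exactly known coordinate $\sqrt c$ and rescaling, we may assume that $c=0$ and $F(\widetilde X)=1$. Let $\|\cdot\|_*$ be the entrywise $\ell_{2p}$-norm. For matrices $U,V$ with rows $u_i,v_j$, we have $\|UV^T\|_*^{2p}=\langle\sum_i u_i^{\otimes2p},\sum_j v_j^{\otimes2p}\rangle$. Hence, by the Cauchy–Schwarz inequality,
$$\|UV^T\|_*^2\le\|UU^T\|_*\,\|VV^T\|_*.$$

Take any $E$ with $|E|\le\Delta$. By (2), $\|EE^T\|_*\le\delta^2$. So, for $G(t)=(\widetilde X+tE)(\widetilde X+tE)^T$ and $0\le t\le1$,
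$$\|G\|_*\ge1-2\delta-\delta^2\ge\tfrac7{16},\qquad\|G'\|_*\le2\delta\|G\|_*^{1/2},\qquad\|G''\|_*\le2\delta^2 .$$
The matrix $K$ is the entrywise $p$-th power of $G$. Put $\kappa=\|K\|_F=\|G\|_*^p$ and $e=\delta/\|G\|_*^{1/2}$. Hölder's inequality gives $\|K'\|_F\le2pe\kappa$ and $\|K''\|_F\le4p^2e^2\kappa$.

For the unit vector $N=K/\kappa$, we have $\|N'\|_F\le2pe$, $|\kappa'|\le2pe\kappa$, and $K''=\kappa''N+2\kappa'N'+\kappa N''$. So the component of $N''$ orthogonal to $N$ has length at most $12p^2e^2$. Its component along $N$ has length $\|N'\|_F^2\le4p^2e^2$. Since $A=\langle N,yy^T/n\rangle$, we get $|A''|\le16p^2e^2\le\frac{256}7p^2\delta^2$.

By Taylor's formula, $A$ differs from its linearization by at most $19p^2\delta^2$ on the whole box. The proposition is proven.

## 3 Even for the Linear Kernel and Narrow Intervals, the Exact Problem Is $\exists\mathbb R$-Complete

*Motivations.* In view of Proposition 1, one may hope that for the simplest kernel and sufficiently narrow intervals, the exact range is also easy to find. It turns out that it is hard even to tell whether an endpoint differs from the nominal value.

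**Theorem 1.** *For the linear kernel, checking whether $\underline A<\widetilde A$ is $\exists\mathbb R$-complete, and so is checking whether $\overline A>\widetilde A$. This holds even if each object has at most one uncertain coordinate and all non-degenerate intervals have the same half-width $\rho$. In the reduction, $\rho$ can be any positive rational number below an inverse-polynomial bound.*

*Main idea.* Murty and Kabadi [10] used quartic forms to show that local minimality is hard to test. We hide an arbitrary quartic form in the Taylor expansion of KTA. The negative values of this form can be doubly exponentially small, so the encoding must be exact, and the higher-order terms must have the right sign. We need three lemmas.

The first lemma is essentially known; see [13, Section 2.2] and, for related results on quartic forms, [4]. We prove it, by the repeated squaring device of [13], because we need small coefficients.

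**Lemma 1.** *It is $\exists\mathbb R$-hard to check whether a nonzero quartic form with integer coefficients, written in unary, takes a negative value.*

**Proof.** In an instance of ETR-INV, replace each range condition by the equation $(2x_i-1)(2-x_i)=(x_i')^2$, with a new unknown $x_i'$. If there are now $k$ unknowns, all solutions lie in $[-2,2]^k$. After substituting $4kx$ for $x$, all solutions satisfy $\|x\|\le1/2$. Let $f_0(x)$ be the sum of the squared residuals of the equations.

By [7, Theorem 1], if an integer polynomial of degree at most 4 in $k\ge2$ variables, with coefficients bounded by $H\ge2k+2$, is positive on the ball $\|x\|\le2$, then its minimum there is at least $(2^{4-k/2}H4^k)^{-k8^k}$. So we can choose a polynomially bounded $N\ge1$ such that, if the system has no solution, then $f_0\ge2^{-2^N}$ on this ball.

Introduce new variables $s,t_1,\ldots,t_N$. Put $t_0=1$, $e_i=8t_i-t_{i-1}^2$, $R=\|x\|^2+s^2+\sum_{i\ge1}t_i^2$, and
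$$g=f_0(x)+\sum_{i=1}^Ne_i^2+(R-1)^2-t_N^2 .$$
The values $\tau_i=8^{1-2^i}$ make all $e_i$ vanish. If the system has a solution $x$, then we take $t_i=\tau_i$, choose $s$ so that $R=1$, and get $g<0$.

Suppose that there is no solution. If $R\ge4$, then $(R-1)^2\ge R\ge t_N^2$, so $g\ge0$. If $R\le4$, then
$$|t_i-\tau_i|\le\tfrac18|e_i|+\tfrac38|t_{i-1}-\tau_{i-1}|,$$
hence $|t_N-\tau_N|\le\frac15\max|e_i|$. Thus $t_N^2\le2\tau_N^2+\sum e_i^2$, and $g\ge2^{-2^N}-2\tau_N^2\ge0$.

The homogenization of $g$ takes a negative value exactly when $g$ does, and its coefficients are polynomially bounded. The lemma is proven.

The second lemma modifies Hilbert's representation of $\|v\|^4$ as a sum of fourth powers. Limited independence was used to get representations of polynomial size in [8].

**Lemma 2.** *Given a form $\pi(v_1,\ldots,v_k)$ as in Lemma 1, we can construct, in polynomial time, an integer $m\times k$ matrix $M$ with $m\ge64$ such that*
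$$\|Mv\|^2=3m\|v\|^2,\qquad\sum_{i=1}^m(Mv)_i^4=27m\|v\|^4+384\,\pi(v).$$

**Proof.** Let $\mathbb F$ be the smallest field of characteristic 2 with at least $\max(64,k)$ elements. Choose a map $\chi:\mathbb F\to\{-4,\ldots,4\}$ that takes the value 0 with frequency $16/64$, and each of the values $\pm1,\pm2,\pm3,\pm4$ with frequency $13/64$, $6/64$, $3/64$, $2/64$, respectively. Its mean is 0, its second moment is 3, and its fourth moment is 27.

Fix distinct $t_1,\ldots,t_k\in\mathbb F$ and arbitrary shifts $b_1,\ldots,b_k\in\mathbb F$. Consider the list of linear forms
$$\ell_g(v)=\sum_i\chi(g(t_i)+b_i)\,v_i,$$
where $g$ runs over all polynomials over $\mathbb F$ of degree at most 3. For a random $g$, the values $g(t_i)$ are uniform and four-wise independent (see, e.g., [2]). So the average of $\ell_g^2$ is $3\|v\|^2$, and the average of $\ell_g^4$ is $27\|v\|^4$. By choosing the shifts, we can make $\ell_0$ equal to any form with coefficients in $\{-4,\ldots,4\}$.

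For any indices $i_1,\ldots,i_4$, not necessarily distinct, the sum
$$\sum_{e\in\{-1,1\}^4}e_1e_2e_3e_4\,(e_1v_{i_1}+\ldots+e_4v_{i_4})^j$$
equals 0 for $j=2$ and $384\,v_{i_1}v_{i_2}v_{i_3}v_{i_4}$ for $j=4$. Half of its terms have each sign. Applying this to all monomials of $\pi$, with repetitions, we get polynomially many pairs of forms $\alpha_j,\beta_j$ with coefficients in $\{-4,\ldots,4\}$ such that
$$\sum_j(\alpha_j^2-\beta_j^2)=0,\qquad\sum_j(\alpha_j^4-\beta_j^4)=384\,\pi.$$
For each $j$, take a list containing $\beta_j$, and replace one occurrence of $\beta_j$ by $\alpha_j$. The forms from all these lists are the rows of $M$. The lemma is proven.

The third lemma shows that we can prescribe $S$ and $F$ exactly.

**Lemma 3.** *There is a rational constant $c_0\in(0,1)$ with the following property. Let $\nu\ge3$ and $\xi=c_0\nu^{-4}$. Let $\lambda\in[0.31\nu,\nu]$ be rational, let $a\in\mathbb Q^\nu$ satisfy $\|a\|\le1$, and let*
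$$\psi(z)=\sum_i\psi_iz_i+\sum_{i\le j}\psi_{ij}z_iz_j+\sum_i\psi_{iii}z_i^3$$
*have rational coefficients of absolute value at most $\xi^2$. Then we can construct, in polynomial time, a rational matrix $\widetilde X$ such that, after adding $z_1,\ldots,z_\nu$ to its first $\nu$ diagonal entries, the quantities (1) become*
$$S=20\lambda+2\langle a,z\rangle+\|z\|^2,\qquad F=400\lambda+40\|z\|^2+\sum_iz_i^4+\psi(z).\tag{3}$$

**Proof.** $1^\circ$. We first produce the mixed, cubic, and quartic terms of $F$. Define a $\nu\times\nu$ matrix $B$ as follows, with the convention $\psi_{ji}=\psi_{ij}$:

- $b_{ii}=\psi_{iii}/4$;
- if $j\equiv i+1\pmod\nu$, then $b_{ij}=3$ and $b_{ji}=\psi_{ij}/12$;
- for all remaining pairs $i<j$, $b_{ij}=\xi$ and $b_{ji}=\psi_{ij}/(4\xi)$.

Let $U=U(z)=(B+\mathrm{diag}(z)\mid I)$, a $\nu\times2\nu$ matrix. Up to additive constants, the entries of $UU^T$ are $z_i^2+2b_{ii}z_i$ on the diagonal and $b_{ji}z_i+b_{ij}z_j$ off it. So the polynomial $\Phi(z)=\|UU^T\|_F^2$ has quartic part $\sum z_i^4$, cubic part $\sum\psi_{iii}z_i^3$, and mixed terms $4b_{ij}b_{ji}z_iz_j=\psi_{ij}z_iz_j$, as required.

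Each entry of $B$ is within $\xi$ of the corresponding entry of $3\Pi$, where $\Pi$ is the cyclic permutation matrix. With $3\Pi$ in place of $B$, we would get $\Phi=100\nu+38\|z\|^2+\sum z_i^4$. Since $\Phi$ is a sum of $4\nu^4$ products of four entries of $U$, its actual coefficients differ from these by $O(\nu^4\xi)=O(c_0)$. All implied constants in this proof are absolute.

$2^\circ$. Next, we correct the coefficients of $z_i$ and $z_i^2$. For
$$W=\begin{pmatrix}\mathrm{diag}(\alpha)&\mathrm{diag}(\beta)\\ \mathrm{diag}(\beta)&I\end{pmatrix},$$
we have
$$\|U^TU+W\|_F^2=\Phi+2\,\mathrm{tr}(UWU^T)+\|W\|_F^2=\Phi+\sum_i\big(2\alpha_iz_i^2+4(\alpha_ib_{ii}+\beta_i)z_i\big)+\text{const}.$$
Choose $\alpha_i$ and $\beta_i$ so that all non-constant terms agree with those of $F$ in (3). Then $\alpha_i=1+O(c_0)$ and $\beta_i=O(c_0)$, and the constant term is $(100+20+2+O(c_0))\nu$. We fix $c_0$ so small that this term is at most $123\nu$ and $W\succeq I/2$.

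$3^\circ$. We now realize $W$ by exactly known rows. Note that every nonnegative rational number $j/l=jl^3/l^4$ can be feasibly written as a sum of rational fourth powers, and hence of squares: it suffices to expand $jl^3$ in base 16.

Let $s=(a,0)-U(0)^T\mathbf 1\in\mathbb Q^{2\nu}$. Take an integer $N>2\|s\|^2$ with $N=O(\nu)$. The matrix $W-ss^T/N$ is positive definite. By its rational $LDL^T$ decomposition and the preceding remark, we can write it as $2\sum_jv_jv_j^T$ with rational vectors $v_j$.

Append to $U$ all the rows $v_j^T$ and $-v_j^T$, and $N$ copies of the row $s^T/N$. The resulting matrix $X$ satisfies $X^TX=U^TU+W$ and $X^T\mathbf 1=(a+z,0)$. So (3) holds except for the constant terms.

$4^\circ$. Write $20\lambda-\|a\|^2=\sum_jr_j^2$ with rational $r_j$. For each $j$, add a diagonal block consisting of one column with $20\nu$ entries equal to $r_j/(20\nu)$. This makes $S$ correct, and it increases $F$ by $\sum r_j^4/(20\nu)^2\le1$.

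The constant term of $F$ is now at most $123\nu+1\le400\lambda$. A one-column block $(t,-t)^T$ adds $4t^4$ to $F$ and nothing to $S$, so such blocks can make up the difference. The lemma is proven.

**Proof of Theorem 1.** Each of the two problems asks whether the polynomial $S(X)^2F(\widetilde X)-S(\widetilde X)^2F(X)$ has a given strict sign somewhere in the box. So both belong to $\exists\mathbb R$.

To prove hardness, take a form $f$ from Lemma 1. Put $\sigma=1$ for the lower endpoint and $\sigma=-1$ for the upper one. Apply Lemma 2 to $\pi=-\sigma f$, and define
$$\nu=m+1,\qquad\theta=1-\frac\sigma{25},\qquad\lambda=\frac{\theta m}3,\qquad\eta=(c_0\nu^{-4})^2,\qquad\varepsilon=\frac\eta{100m}.$$
For $u\in\mathbb R^m$, put $r=\|u\|^2$ and
$$Q(u)=\sigma\theta\Big(r^2-\frac m3\sum_iu_i^4\Big).$$
By Lemma 2, $Q(Mv)=128\,\theta m\,f(v)$. Also, $P=I-MM^T/(3m)$ is the orthogonal projection onto the orthogonal complement of the range of $M$.

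We apply Lemma 3 with $z=(u,w)\in\mathbb R^m\times\mathbb R$, with $a=(0,\ldots,0,a_0)$ where $a_0=-\sigma\varepsilon/10$, and with $\psi$ defined by
$$\lambda\psi=80\lambda a_0w+4a_0^2w^2+4a_0w^3-\sigma\big(\varepsilon^2w^2+\eta w^3+\eta\|Pu\|^2\big).$$
Its conditions hold: $0.31\nu\le0.32m\le\lambda\le\nu$, the linear coefficient of $\psi$ has absolute value $8\varepsilon\le\eta$, and the other coefficients have absolute value at most $2\eta/\lambda\le\eta$. We let each $z_i$ range over $[-\rho,\rho]$, where $0<\rho\le\varepsilon^2$.

By (3), $\widetilde A=\sqrt\lambda/n$. So the endpoint in question differs from $\widetilde A$ exactly when $H\stackrel{\rm def}{=}\sigma(S^2-\lambda F)$ is negative somewhere in the box. Again by (3),
$$S^2-\lambda F=80\lambda a_0w+(r+w^2+2a_0w)^2-\lambda\sum_iu_i^4-\lambda w^4-\lambda\psi.$$
Substituting $\psi$, we get
$$H=\Big(\frac r5-\varepsilon w\Big)^2+Q(u)+\eta\|Pu\|^2+\eta w^3+\sigma\big(2rw^2+(1-\lambda)w^4\big).\tag{4}$$

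Suppose that $f(v)<0$ for some $v$. For $u=tMv$ and $w=r/(5\varepsilon)$, formula (4) gives $H=t^4Q(Mv)+O(t^6)$. For small $t\ne0$, this value is negative and the point lies in the box.

Suppose now that $f\ge0$ everywhere. We will show that $H\ge0$ on the box. We have $Q(u-Pu)\ge0$. On the ball of radius $\sqrt r$, the gradient of $Q$ has length at most $\theta(4+4m/3)r^{3/2}\le2mr^{3/2}$. Hence
$$Q(u)+\eta\|Pu\|^2\ge-2mr^{3/2}\|Pu\|+\eta\|Pu\|^2\ge-m^2r^3/\eta .$$
With $b=r/5-\varepsilon w$, we thus have
$$H\ge b^2+\eta w^3-m^2r^3/\eta-2rw^2-mw^4 .$$

If $|b|\le\varepsilon|w|/2$, then $r=5(b+\varepsilon w)\ge0$ implies $w\ge0$ and $r\le8\varepsilon w$. Therefore,
$$H\ge w^3\big(\eta-512m^2\varepsilon^3/\eta-16\varepsilon-m\varepsilon^2\big)\ge0,$$
since each of the three subtracted terms is smaller than $\eta/4$.

If $|b|>\varepsilon|w|/2$, then $w^2\le4b^2/\varepsilon^2$ and $r\le15|b|$. In the box, $|w|\le\varepsilon^2$ and $r\le m\varepsilon^4$. Therefore,
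$$H\ge b^2-(\eta|w|+2r+mw^2)\,w^2-\frac{m^2r}\eta\,r^2\ge b^2\Big(1-4\eta-12m\varepsilon^2-\frac{225m^3\varepsilon^4}\eta\Big)\ge0.$$

So the endpoint differs from $\widetilde A$ if and only if $f$ takes a negative value. The theorem is proven.

*Comment.* For the linear kernel, CSM is a ratio of quadratic functions. Comparing $\underline C$ or $\overline C$ with $\widetilde C$ is thus a quadratic programming problem, and so belongs to NP [14]. Hence, unless $\mathrm{NP}=\exists\mathbb R$, the problem for KTA is strictly harder than the problem for CSM.

## 4 Improving on the Accuracy of Linearization Is NP-Hard

*Motivations.* In Theorem 1, the difference between an endpoint and $\widetilde A$ can be extremely small. This leaves open whether some feasible method is much more accurate than linearization. The next result rules this out, unless $\mathrm P=\mathrm{NP}$.

**Theorem 2.** *For every polynomial kernel, there is a constant $\gamma>0$ with the following property. For every fixed rational $\delta\in(0,1/4]$, it is strongly NP-hard to compute $\underline A$ with absolute error at most $\gamma\delta^2$, on data with relative error at most $\delta$. For the linear kernel, the same is true for $\overline A$.*

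**Proof.** $1^\circ$. For graphs of maximum degree 3, it is NP-hard to approximate the size $\mathrm{mc}$ of a maximum cut within some constant factor greater than 1 [3]. Take such a graph $\Gamma_0$, with $e$ edges and no isolated vertices.

Replace each edge by two paths of length 3, i.e., by a hexagon. The new graph $\Gamma$ has $h\le6e$ vertices, no triangles, and degrees at most 6. Moreover, $\mathrm{mc}(\Gamma)=4e+2\,\mathrm{mc}(\Gamma_0)$. Since $\mathrm{mc}(\Gamma_0)\ge e/2$, it is NP-hard to compute $\mathrm{mc}(\Gamma)$ with error at most $\gamma_0h$, for some constant $\gamma_0>0$.

We will construct instances for which, as $h\to\infty$, the desired endpoint equals
$$\Psi(\mathrm{mc}(\Gamma))+o(1).\tag{5}$$
Here $\Psi$ will be an explicitly computable monotonic function with $|\Psi'|\ge\gamma_1\delta^2/h$ on $[0,6e]$, where $\gamma_1>0$ depends only on $p$. An estimate of the endpoint with error $\gamma\delta^2$ then determines $\mathrm{mc}(\Gamma)$ with error at most $(2\gamma/\gamma_1+o(1))h$. So $\gamma=\gamma_0\gamma_1/4$ suffices, since graphs of bounded size can be handled by exhaustive search. All numerators and denominators in the instances will be polynomially bounded. The constants in $O(\cdot)$ and $\Theta(\cdot)$ below do not depend on $\delta$.

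$2^\circ$. We start with the lower endpoint and $c=0$. Orient each hexagon cyclically. Put $b_{ij}=1$ and $b_{ji}=-1$ for each arc $i\to j$, and let the other entries of $B$ be 0. Let $N$ be the 0–1 vertex-edge incidence matrix of $\Gamma$.

As positive examples, take the $h$ rows of $(B+\mathrm{diag}(z)\mid N\mid0)$, where $z_i\in[-\delta,\delta]$. As negative examples, take $h$ copies of $(0,\ldots,0,\tau)$, where $\tau=1/\lceil h^{1/(4p)}\rceil$. Condition (2) holds, since its left-hand side is $h\delta^{4p}$ and $F(\widetilde X)\ge h$.

Since $\Gamma$ has no triangles, the scalar product of the positive examples $i$ and $j$ is:

- $2\deg(i)+z_i^2$ if $i=j$;
- $1+z_j-z_i$ if $i\to j$ is an arc;
- a bounded constant if $i$ and $j$ are distinct and non-adjacent.

Only $O(h)$ of these products are nonzero. Since $\tau^{2p}=\Theta(h^{-1/2})$, we get $F=\Theta(h)$ and $S=h^2\tau^{2p}+O(h)$. Therefore,
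$$A=\frac{h\tau^{2p}}{2\sqrt{F(z)}}+O(h^{-1/2}).$$

The function $F(z)$ is convex, so its maximum is attained when all $z_i=\pm\delta$. Such a point describes a cut; let $t$ be its size. As $\Gamma$ is an edge-disjoint union of directed cycles, $t/2$ arcs cross the cut in each direction. Hence $F=F_*+\beta t$, where $F_*=\Theta(h)$ is the value for the empty cut and
$$\beta=(1+2\delta)^{2p}+(1-2\delta)^{2p}-2\ge8\delta^2.$$
So (5) holds with $\Psi(t)=h\tau^{2p}/(2\sqrt{F_*+\beta t})$, whose derivative satisfies the required bound.

If $c>0$, we multiply all the data by $h$. Condition (2) still holds. The entries of $K/h^{2p}$ differ from the previous kernel values by $O(h^{-2})$, so $A$ changes by $o(1)$, uniformly on the box.

$3^\circ$. For the upper endpoint and the linear kernel, we will use the numerator $S$ to push the variables to the endpoints of their intervals.

Take a prime $q$ with $\sqrt h\le q\le3\sqrt h$, put $m=q^2+q+1$, and add isolated vertices so that $\Gamma$ has $m$ vertices. This time, let $B$ be the symmetric adjacency matrix of $\Gamma$ with signs alternating around each hexagon. Then $BJ=JB=0$. Let $D$ be the incidence matrix of the projective plane of order $q$. Each row and each column of $D$ contains $q+1$ ones, and $D^TD=qI+J$.

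We take all $y_i=1$. The matrix $X$ is block-diagonal, with the following three blocks:

- $V=DB+E$, where $|E|\le\delta D$;
- a column of $m$ ones;
- the column $(Tq,-Tq)^T$, where the integer constant $T\ge2$ will be chosen below.

So $n=2m+2$. The left-hand side of (2) is $\delta^4\|qI+J\|_F^2\le3m^2\delta^4\le4T^4q^4\delta^4$, so (2) holds. If $\sigma_k$ denotes the $k$-th column sum of $E$, then
$$S=m^2+\sum_k\sigma_k^2\in[m^2,2m^2].$$
Let $B_+=|B|+I$; its row sums are at most 7. We have $|V|\le DB_+$, hence $F=\Theta(m^2)$.

The gradient of $F$ with respect to $E$ is $4VV^TV$. At $E=0$, it equals $4qDB^3$, so the linear part of $F$ is $\Lambda(E)=4q\langle B^3,D^TE\rangle$. The diagonal of $B^3$ is zero, the absolute values of its entries add up to at most $216m$, and the off-diagonal entries of $D^TE$ are at most $\delta$ in absolute value. Thus $\Lambda=O(qm)$, and replacing $F$ by $\widehat F=F-\Lambda$ changes $A$ by only $O(1/q)$.

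By changing the three factors of $VV^TV$ one at a time, we get, entrywise,
$$|\nabla\widehat F|\le12\delta\,DB_+^2(qI+J)B_+\le12\cdot7^3(2q+1)\delta J\le C_1(q+1)\delta J,$$
where $C_1=24\cdot7^3$. We choose $T$ so that $\widehat F\ge C_1m^2$ on the box.

$4^\circ$. Given $E$, let $z_k=\pm\delta$ have the sign of $\sigma_k$ (either sign if $\sigma_k=0$). Put $Z=\mathrm{diag}(z)$, and replace $E$ by $DZ$. The sum of the absolute changes of the entries is $\ell=\sum_k((q+1)\delta-|\sigma_k|)$. The value $S$ increases by
$$g=\sum_k\big((q+1)^2\delta^2-\sigma_k^2\big)\ge(q+1)\delta\ell,$$
while $\widehat F$ changes by at most $C_1(q+1)\delta\ell\le C_1g$. So $\ln S$ increases by at least $g/(2m^2)$, and $\frac12\ln\widehat F$ increases by at most the same amount. Hence the maximum of $S/\sqrt{\widehat F}$ is attained at one of the matrices $E=DZ$.

At all these matrices, $S$ has the same value $S_*$, and $V^TV=q(B+Z)^2+zz^T$. The $(i,j)$ entry of $(B+Z)^2$ is $\pm(z_i+z_j)$ for adjacent $i$ and $j$. Its other entries do not depend on the signs of the $z_k$. Also, $\|(B+Z)z\|^2=O(m)$, and $\|z\|$ is constant. So, for a cut of size $t$,
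$$F=F_*-8q^2\delta^2t+O(qm),$$
where $F_*$ is the value for the empty cut. Thus (5) holds with
$$\Psi(t)=\frac{S_*}{n\sqrt{F_*-8q^2\delta^2t}},$$
and $\Psi'=\Theta(\delta^2/h)$. The theorem is proven.

## 5 For Nonlinear Kernels, Even Crude Multiplicative Estimates Are Hard

*Motivations.* When the intervals are wide, we may be satisfied with knowing the order of magnitude of an endpoint. For the lower endpoint, this includes knowing whether it is zero. For $p=1$, this is a linear programming problem. For all higher degrees, the situation is different.

**Theorem 3.** *For every polynomial kernel of degree $p\ge2$, checking whether $\underline A=0$ and checking whether $\underline C=0$ are $\exists\mathbb R$-complete. In particular, approximating $\underline A$ or $\underline C$ within any finite factor is $\exists\mathbb R$-hard.*

**Proof.** Both problems ask whether a polynomial has a zero in a box, so they belong to $\exists\mathbb R$. We will construct instances with $n^+=n^-$. For them, each of the conditions $A=0$ and $C=0$ is equivalent to $S=0$.

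By expanding the kernel, we get
$$S=\sum_{|\alpha|\le p}\omega_\alpha M_\alpha^2,\qquad M_\alpha=\sum_iy_i\,(x^{(i)})^\alpha,$$
where $\omega_\alpha\ge0$, and $\omega_\alpha>0$ for $|\alpha|=p$. For a set $T$ of $p$ coordinates, let $M_T$ denote the moment corresponding to their product. Given an instance of ETR-INV, it suffices to construct a box with two properties: if all $M_T$ vanish at some point, then the instance is solvable; and if it is solvable, then all $M_\alpha$ vanish at some point.

Replace each equation $x_ix_j=1$ by $u-x_i=0$, $v-x_j=0$, and $uv=1$, with its own new unknowns $u,v\in[1/2,2]$. We use a coordinate 0, a coordinate $l$ for each linear equation, and a set $T_0$ of $p-2$ further coordinates. Let $e_0$ and $e_l$ be the corresponding unit vectors, and let $e_*$ be the indicator vector of $T_0$. We take the following positive examples:

- for each original unknown $x_i\in[1/2,2]$, the point $e_*+x_ie_0+\sum_la_{li}e_l$, where $a_{li}$ is the coefficient of $x_i$ in the $l$-th linear equation;
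- for each equation $uv=1$, the point $e_*+e_0+ue_l+ve_{l'}$, where $l$ and $l'$ are the linear equations containing $u$ and $v$.

Each unknown occurs in exactly one entry, so these are interval data. The contribution of these points to $M_{T_0\cup\{0,l\}}$ is the linear part of equation $l$. For each pair $l,l'$ as above, their contribution to $M_{T_0\cup\{l,l'\}}$ is $uv$ plus a constant.

For each set $T$ of $p$ coordinates, add a positive example supported on $T$, with one entry $t_T$ and $p-1$ entries equal to 1. It adds $t_T$ to $M_T$ and does not affect any other $M_{T'}$. For the sets $T$ just listed, we fix $t_T$ so that $M_T=0$ becomes the corresponding equation. For all other $T$, we let $t_T$ range over an interval wide enough to cancel $M_T$. So all $M_T$ can vanish if and only if the instance is solvable.

Every remaining moment of positive order involves at most $p-1$ coordinates. Let $\mu:\mathbb R^{p-1}\to\mathbb R^N$ list the monomials of degrees $1,\ldots,p$. A polynomial with zero gradient is constant, so the partial derivatives of $\mu$, taken at all points, span $\mathbb R^N$. Hence the map $(\xi_1,\ldots,\xi_N)\mapsto\sum\mu(\xi_j)$ has a surjective differential at some point. It follows that the differences $\sum\mu(\xi_j)-\sum\mu(\xi_j')$, with arguments in a fixed cube, cover a cube centered at 0. Multiplying all arguments by $R\ge1$ multiplies each coordinate by at least $R$.

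For each set of $p-1$ coordinates, we add $N$ positive and $N$ negative examples supported on this set, with sufficiently wide (polynomially bounded) intervals. We assign each remaining moment to one such set containing its coordinates. By the previous paragraph, the points of each set can cancel the moments assigned to it while contributing 0 to all other moments. They never affect any $M_T$.

Finally, we add copies of the zero vector, at least one, so that $n^+=n^-$. This makes the moment of order 0 vanish. Since zero and nonzero points are always present, both $A$ and $C$ are defined on the whole box. The theorem is proven.

**Theorem 4.** *For the Gaussian kernel and every $\varepsilon\in(0,1/2)$, it is NP-hard to compute a number between $\overline A/n^{1/2-\varepsilon}$ and $\overline A$.*

**Proof.** By [16], it is NP-hard to distinguish $h$-vertex graphs with independence number $\alpha\ge h^{1-\varepsilon/2}$ from those with $\alpha\le h^{\varepsilon/2}$. We use the standard representation of a graph by boxes, cf. [12].

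Take one positive example for each vertex and one coordinate for each edge. In this coordinate, the two endpoints of the edge have values $h$ and $-h$, and all other vertices have the interval $[-h,h]$. Add $h$ negative examples at the points $h,2h,\ldots,h^2$ of one more coordinate axis. So $n=2h$, and we may assume that $h\ge2$.

Call an ordered pair of points *close* if their distance is less than $h$, and let $S_0\ge n$ be the sum of $k_{ij}$ over the close pairs. Close points have equal labels, and all other $k_{ij}$ add up to at most $n^2e^{-h^2}\le1$. Thus $|S-S_0|\le1$ and $F\le S_0+1$.

The vertices close to a given point form an independent set, so there are at most $n\alpha$ close pairs. By the Cauchy–Schwarz inequality, $S_0\le\sqrt{n\alpha F}$. On the other hand, all vertices of an independent set can be placed at the same point, so $S_0\ge\alpha^2$ is attainable. Therefore,
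$$\frac\alpha{2n}\le\overline A\le2\sqrt{\frac\alpha n}.$$
In the two cases, the values of $\overline A$ differ by a factor $\Omega(n^{1/2-3\varepsilon/4})$. The theorem is proven.

## 6 Conclusion

The difficulty of finding the range of KTA does not depend on special feature maps or on large measurement errors. For the linear kernel and arbitrarily narrow intervals, the exact problem is $\exists\mathbb R$-complete at both endpoints. For every polynomial kernel, the best worst-case accuracy attainable in polynomial time is of order $\delta^2$, unless $\mathrm P=\mathrm{NP}$, and linearization attains this order.

In all our reductions, the dimension $d$ grows with the instance. The complexity for standard kernels in fixed dimension remains open, as does the best feasible absolute accuracy for the Gaussian kernel.
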